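# A short proof of the scalarization theorem for well-posed vector optimization problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

Miglierina, Molho and Rocca proved that a vector optimization problem is B-well-posed at a minimal point exactly when its scalarization by the oriented distance is well-set. They work in normed spaces, with a continuous objective and a closed convex pointed ordering cone with nonempty interior. We derive this theorem from the definitions and one elementary inequality, without using continuity. When the interior may be empty, we show that the equivalence holds for all problems if and only if the cone is conormal. We also prove directly the associated results for continuous quasiconvex problems on closed convex sets in finite dimension, under the original compactness assumptions.

**Keywords:** well-posedness, vector optimization, oriented distance, conormal cones, quasiconvexity.

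## 1 Introduction

A minimization problem is well-posed when its approximate solutions are close to exact ones (see e.g. [8]). For vector problems this idea has several formulations (see e.g. [2], [7], [14]), and scalarization is a way to bring them back to the scalar theory. The main result of Miglierina, Molho and Rocca [15, Theorem 5.6] is of this kind. It states that B-well-posedness at a minimal point is equivalent to well-setness of the scalar problem defined by the oriented distance.

The purpose of this note is to give a simpler proof. The argument in [15] passes through a third notion, strict minimality. It uses the continuity of the objective to show that well-posedness forces strict minimality (Theorem 4.1 and Remark 4.2 there). It then applies two characterizations of strictly minimal points, due to Zaffaroni [17] and Bednarczuk [3]. It also needs the subadditivity of the oriented distance.

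The proof below uses none of these facts, and no quoted result. At a minimal point, the scalarized objective is the infimum of the norms of the tolerances that make a feasible point an approximate solution. The vector notion differs only in requiring the tolerance to lie in the cone, and an interior point of the cone removes this difference.

The tools are standard. Inequality (1) below is the usual order-unit estimate, which also gives the Lipschitz continuity of the Gerstewitz function (see e.g. the proof of Theorem 3.4 in [12]). Testing upper semicontinuity on an open set that avoids a sequence is a familiar device, used in [15, Proposition 3.3]. The closest precedent for our implications (3) is the comparison between the oriented distance and the support function of a base of the polar cone [10]. That comparison is applied to quasiconvex problems in [15, Section 6] and to density questions in [16]. Here we need neither the polar cone nor a second scalarizing function.

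Among later works, Durea [9] gave scalar characterizations of pointwise well-posedness and treated quasiconvex level-closed problems, and [11] deals with set optimization. We cite these two papers for their results. Our comparison of proofs, like the numbering we quote, refers to the working paper version of [15].

Sections 2 and 3 contain the notation and the definitions. In Section 4 we prove the theorem and its two corollaries. In Section 5 we show that the one property of the cone extracted from its interior is also necessary. Section 6 treats continuous quasiconvex problems on closed convex sets in finite dimension.

## 2 Problem setting and notation

Let $X$ and $Y\neq\{0\}$ be real normed spaces. We write $B$ for the closed unit ball of $Y$ and $d(y,A)=\inf_{a\in A}\|y-a\|$. Let $K\subseteq Y$ be a closed convex pointed cone, and let $y_1\le_K y_2$ mean $y_2-y_1\in K$.

Except in Section 5, $K$ has nonempty interior. Rescaling an interior point, we fix $e\in K$ with $e+B\subseteq K$. Since $te-y=t(e-y/t)$ for $t>0$, we have

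$$\|y\|\le t\quad\Longrightarrow\quad y\le_K te. \tag{1}$$

Given any set $S\subseteq X$ and any function $f:X\to Y$, problem $(S,f)$ is

$$\min f(x),\qquad x\in S.$$

A point $\bar y\in f(S)$ is *minimal*, written $\bar y\in\mathrm{Min}(S,f)$, if $(f(S)-\bar y)\cap(-K)=\{0\}$. The points of $S$ with minimal image form the set $\mathrm{Eff}(S,f)$. For $\bar y\in\mathrm{Min}(S,f)$ and $\epsilon\in K$ we put

$$M_{\bar y}=\{x\in S: f(x)=\bar y\},\qquad Q_{\bar y}(\epsilon)=\{x\in S: f(x)\le_K\bar y+\epsilon\}.$$

We omit the subscript when $\bar y$ is fixed. Minimality says that $Q(0)=M$.

## 3 Notions of well-posedness

### 3.1 Vector problems

**Definition 3.1** [2] Problem $(S,f)$ is *B-well-posed at* $\bar y\in\mathrm{Min}(S,f)$ if $Q$ is upper semicontinuous at $0$. That is, each open set $W\supseteq M$ contains $Q(\epsilon)$ for all $\epsilon\in K$ of sufficiently small norm.

A sequence $\{x_n\}$ is *$\bar y$-minimizing* if $x_n\in Q(\epsilon_n)$ for some $\epsilon_n\in K$ with $\epsilon_n\to0$.

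**Definition 3.2** [14] Problem $(S,f)$ is *L-well-posed at* $\bar y\in\mathrm{Min}(S,f)$ if each $\bar y$-minimizing sequence has a cluster point in $M$.

**Definition 3.3** [7] Problem $(S,f)$ is *DH-well-posed at* $\bar x\in\mathrm{Eff}(S,f)$ if $\inf_{\alpha>0}\operatorname{diam}Q_{f(\bar x)}(\alpha k)=0$ for all $k\in K$.

The following global notion appears only in Section 6.

**Definition 3.4** [2] Problem $(S,f)$ is *B-well-posed* if $\mathrm{Min}(S,f)\neq\emptyset$ and the map $\epsilon\mapsto\bigcup_{y\in\mathrm{Min}(S,f)}Q_y(\epsilon)$, defined on $K$, is upper semicontinuous at $0$.

### 3.2 Scalar problems

For $h:S\to\mathbb R$, let $(S,h)$ be the problem of minimizing $h$ over $S$. A sequence $\{x_n\}\subseteq S$ is *minimizing* if $h(x_n)\to\inf_S h$.

**Definition 3.5** [4], [8] Problem $(S,h)$ is

i) *well-set* if each minimizing sequence in $S\setminus\operatorname{argmin}(S,h)$ has a cluster point in $\operatorname{argmin}(S,h)$;

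ii) *well-posed in the generalized sense* if each minimizing sequence has such a cluster point;

iii) *Tykhonov well-posed* if it has a unique minimizer, to which each minimizing sequence converges.

## 4 Well-posedness of scalarized problems

The *oriented distance* [13] of $y$ from a set $A\subseteq Y$ is $\Delta_A(y)=d(y,A)-d(y,Y\setminus A)$. For $\bar y\in\mathrm{Min}(S,f)$, the scalarized objective is

$$h(x)=\Delta_{-K}(f(x)-\bar y),\qquad x\in S.$$

The next statement is Theorem 5.6 of [15], without the standing assumption there that $f$ is continuous.

**Theorem 4.1** *Let $K$ be a closed convex pointed cone with nonempty interior and let $\bar y\in\mathrm{Min}(S,f)$. Then $(S,f)$ is B-well-posed at $\bar y$ if and only if $(S,h)$ is well-set.*

**Proof.** On $M$ we have $h=0$, because $0$ is a boundary point of $-K$. For $x\in S\setminus M$, minimality puts $f(x)-\bar y$ outside the closed set $-K$, so $h(x)=d(f(x)-\bar y,-K)>0$. Thus $\operatorname{argmin}(S,h)=M$ and, for every $x\in S$,

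$$h(x)=\inf_{k\in K}\|f(x)-\bar y+k\|=\inf\{\|y\|: y\in Y,\ f(x)\le_K\bar y+y\}. \tag{2}$$

From (2) and (1) we read off

$$x\in Q(\epsilon)\ \Longrightarrow\ h(x)\le\|\epsilon\|,\qquad\qquad h(x)<t\ \Longrightarrow\ x\in Q(te). \tag{3}$$

Suppose that $(S,f)$ is not B-well-posed at $\bar y$. Then there are an open set $W\supseteq M$ and points $x_n\in Q(\epsilon_n)\setminus W$ with $\epsilon_n\to0$ in $K$. By (3), $h(x_n)\to0$. No term and no cluster point of $\{x_n\}$ lies in $W$, so $(S,h)$ is not well-set.

Suppose that $(S,h)$ is not well-set. Then some sequence $\{x_n\}\subseteq S$ with $h(x_n)\to0$ has no term and no cluster point in $M$. Hence the open set $W=X\setminus\operatorname{cl}\{x_n:n\ge1\}$ contains $M$. Since $h(x_n)>0$, (3) gives $x_n\in Q(2h(x_n)e)\setminus W$. As $2h(x_n)e\to0$ in $K$, problem $(S,f)$ is not B-well-posed at $\bar y$. ■

The implications (3) also give Corollaries 5.7 and 5.8 of [15], for the same cones and for arbitrary $f$.

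**Corollary 4.2** *Problem $(S,f)$ is L-well-posed at $\bar y\in\mathrm{Min}(S,f)$ if and only if $(S,h)$ is well-posed in the generalized sense.*

**Proof.** By (3), with $t=h(x_n)+1/n$ in the second implication, a sequence $\{x_n\}\subseteq S$ is $\bar y$-minimizing exactly when $h(x_n)\to0$. Since $\operatorname{argmin}(S,h)=M$, the two definitions coincide. ■

**Corollary 4.3** *Let $\bar x\in\mathrm{Eff}(S,f)$ and $\bar y=f(\bar x)$. Then $(S,f)$ is DH-well-posed at $\bar x$ if and only if $(S,h)$ is Tykhonov well-posed.*

**Proof.** For $t>0$ let $S_t=\{x\in S:h(x)<t\}$. By (3), $S_t\subseteq Q(te)$, and $Q(\alpha k)\subseteq S_t$ whenever $\alpha\|k\|<t$. So DH-well-posedness means that $\operatorname{diam}S_t\to0$ as $t\downarrow0$.

The sets $S_t$ are nested and contain $\bar x$. Their diameters therefore tend to $0$ exactly when every minimizing sequence converges to $\bar x$. Applied to constant sequences, this condition also makes $\bar x$ the only minimizer. ■

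The next example shows that Theorem 4.1 covers problems to which the route through strict minimality does not apply. A point $\bar y\in f(S)$ is *strictly minimal* [3] if for each $r>0$ there is $\delta>0$ with $(f(S)-\bar y)\cap(\delta B-K)\subseteq rB$.

**Example 4.4** Let $X=\mathbb R$ and $S=[0,\infty)$, and let $Y$ be the Euclidean plane with $K=\mathbb R^2_+$. Put $f(0)=(0,0)$ and $f(x)=(x,-1)$ for $x\ne0$. At the minimal point $\bar y=(0,0)$ we have $Q((\epsilon_1,\epsilon_2))=[0,\epsilon_1]$ and $h(x)=x$, so both properties in Theorem 4.1 hold. However, $f(x)\in xB-K$ and $\|f(x)\|>1$ for all $x>0$. Thus $\bar y$ is not strictly minimal.

## 5 Well-posedness and the ordering cone

In this section the closed convex pointed cone $K$ may have empty interior. We identify exactly what Theorem 4.1 requires of it.

**Definition 5.1** (see e.g. [6]) The cone $K$ is *conormal* if there is $c>0$ such that each $y\in Y$ satisfies $y\le_K\epsilon$ for some $\epsilon\in K$ with $\|\epsilon\|\le c\|y\|$.

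By (1), a cone with nonempty interior is conormal, with $\epsilon=\|y\|e$.

**Theorem 5.2** *For a closed convex pointed cone $K\subseteq Y$, the following are equivalent.*

*i) $K$ is conormal.*

*ii) For all $X$, $S$, $f$ and all $\bar y\in\mathrm{Min}(S,f)$, problem $(S,f)$ is B-well-posed at $\bar y$ if and only if $(S,h)$ is well-set.*

*If i) fails, then ii) fails already with $X=\mathbb R$, $S$ closed and $f$ continuous.*

**Proof.** Assume i). In the proof of Theorem 4.1 the vector $e$ served only to show that a sequence with $0<h(x_n)\to0$ is $\bar y$-minimizing. For such a sequence, (2) provides $y_n\to0$ with $f(x_n)\le_K\bar y+y_n$. Conormality provides $\epsilon_n\in K$ with $y_n\le_K\epsilon_n$ and $\epsilon_n\to0$. Then $x_n\in Q(\epsilon_n)$, and the rest of that proof is unchanged.

Now assume that i) fails. Negating Definition 5.1 with $c=n$ and rescaling, we find for each $n\ge1$ a vector $y_n$ such that

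$$\|y_n\|=1/n,\qquad y_n\not\le_K\epsilon\quad\text{for all }\epsilon\in K\cap B.$$

Let $S=\{0,1,2,\dots\}$, and let $f:\mathbb R\to Y$ be a continuous piecewise affine function with $f(0)=0$ and $f(n)=y_n$. Taking $\epsilon=0$ shows that $\bar y=0$ is minimal, with $M=\{0\}$. Moreover $Q(\epsilon)=\{0\}$ for all $\epsilon\in K\cap B$, so $(S,f)$ is B-well-posed at $\bar y$. On the other hand $0<h(n)\le1/n$, and the sequence $x_n=n$ has no cluster point. Hence $(S,h)$ is not well-set. ■

**Remark 5.3** The positive cone of a normed lattice is conormal, as the choice $\epsilon=y^+$ shows. So the equivalence holds for the usual orders on $\ell^p$ and $L^p[0,1]$, $1\le p<\infty$, whose cones have empty interior. By Andô's theorem [1] (see also [6]), a closed convex pointed cone $K$ in a Banach space $Y$ is conormal whenever $K-K=Y$, and the converse is immediate. For Banach spaces $Y$, condition ii) is therefore equivalent to $K-K=Y$.

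## 6 Well-posedness of quasiconvex vector optimization problems

We return to a cone with nonempty interior. In [15, Propositions 6.6 and 6.7], quasiconvex problems are treated by combining the scalarization theorem, an auxiliary scalar function and a theorem of Beer and Lucchetti [5]. With (1) available, the classical level-set argument of the scalar case applies to $Q$ directly, and $Y$ may have any dimension. See [9] for a related result.

**Definition 6.1** (see e.g. [15]) The function $f$ is *$K$-quasiconvex* on a convex set $S$ if $\{x\in S:f(x)\le_K y\}$ is convex for each $y\in Y$.

**Proposition 6.2** *Let $X$ be finite dimensional, $S$ closed and convex, and $f$ continuous and $K$-quasiconvex on $S$. If $\bar y\in\mathrm{Min}(S,f)$ and $M_{\bar y}$ is compact, then $(S,f)$ is L-well-posed at $\bar y$.*

**Proof.** The sets $C_m=Q(e/m)$ are closed, convex and decreasing. Their intersection is $M$, because $K$ is closed. Take an open ball $U\supseteq M$. The compact sets $C_m\cap\partial U$ decrease and have empty intersection, so one of them is empty. The corresponding $C_m$ is connected and meets $U$, hence it lies in $U$.

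By (1), a $\bar y$-minimizing sequence eventually belongs to each $C_m$. It is therefore bounded, so it has a cluster point, and this point lies in $\bigcap_m C_m=M$. ■

**Proposition 6.3** *Let $X$, $S$ and $f$ be as in Proposition 6.2. If $\mathrm{Min}(S,f)$ is nonempty and compact, and $M_y$ is compact for each $y\in\mathrm{Min}(S,f)$, then $(S,f)$ is B-well-posed.*

**Proof.** Otherwise there are an open set $W\supseteq\mathrm{Eff}(S,f)$ and points $x_n\in Q_{y_n}(\epsilon_n)\setminus W$, where $y_n\in\mathrm{Min}(S,f)$ and $\epsilon_n\to0$ in $K$. Passing to a subsequence, we may assume $y_n\to\bar y\in\mathrm{Min}(S,f)$. By (1),

$$f(x_n)\le_K\bar y+\|y_n-\bar y\|e+\epsilon_n,$$

so $\{x_n\}$ is $\bar y$-minimizing. By Proposition 6.2 it has a cluster point in $M_{\bar y}\subseteq W$, a contradiction. ■

Convexity was used only to make the level sets connected, so the same proofs apply to the $K$-quasiconnected functions of [15]. Closedness of $S$ is not listed among the hypotheses in [15, Section 6], but it cannot be omitted.

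**Example 6.4** Let $f$ be the identity of $\mathbb R^2$, let $K=\mathbb R^2_+$, and consider the convex set $S=\{(u,v):v>0\}\cup\{(0,0)\}$. The only minimal point is $\bar y=(0,0)$, and $M=\{(0,0)\}$. The points $(-1,1/n)\in Q((0,1/n))$ stay outside the Euclidean unit ball, so the conclusions of both propositions fail.
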